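\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}

\title{\textbf{Minimax estimation of functional singular components from sparse noise-contaminated data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately the association between two random curves can be determined when each curve is measured, with noise, at its own random times. The association is described by the singular values and singular functions of the cross-covariance. For sample paths in a reproducing kernel Hilbert space of smoothness $\nu$, we find the minimax rates of both, up to constants, for every sample size $n$ and all sampling frequencies $m_1,m_2\ge1$. All singular values can be estimated simultaneously, with no gap condition, at the rate $n^{-1/2}+(nm)^{-2\nu/(4\nu+1)}$, where $m$ is the harmonic mean of $m_1$ and $m_2$. For sparse data this is polynomially faster than the cross-covariance itself can be estimated. The same rate is the detection boundary for association, and it is optimal for ridge-regularized canonical correlations. For singular functions we obtain a four-term rate that is sharp at every index and every gap. It is not symmetric in $m_1$ and $m_2$. In particular, one measurement of each response can suffice to estimate the singular functions of the predictor at the root-$n$ rate.
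\end{abstract}

\section{Introduction}
In functional data analysis the sampling unit is a curve. Longitudinal studies often follow two curves per subject, a predictor $X$ and a response $Y$, and record each of them only occasionally. For $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, the data are
\begin{equation}\label{model}
\begin{split}
U_{ij}&=X_i(S_{ij})+\varepsilon_{ij},\qquad j=1,\dots,m_1,\\
V_{ij}&=Y_i(T_{ij})+\epsilon_{ij},\qquad\ j=1,\dots,m_2,
\end{split}
\end{equation}
together with the random times $S_{ij}$ and $T_{ij}$. Yao {\it et al.} (2005) developed functional linear regression for such data. Yang {\it et al.} (2011) introduced functional singular component analysis, which rests on the expansion
\begin{equation}\label{svd}
C_{XY}(s,t)=\operatorname{cov}(X(s),Y(t))=\sum_{k\ge1}\sigma_k\,\psi_k(s)\,\phi_k(t).
\end{equation}
The singular values $\sigma_k$ measure the strength of the association. The singular functions $\psi_k$ and $\phi_k$ show which features of the two curves carry it.

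Our starting point is Mostafaiy {\it et al.} (2017). Following Cai and Yuan (2010), they place the sample paths in a reproducing kernel Hilbert space (RKHS) whose kernel has eigenvalues of order $j^{-2\nu}$. For a fixed simple singular value, their Corollary 2 bounds the errors in $\sigma_k^2$, $\psi_k$ and $\phi_k$ by one common quantity,
\begin{equation}\label{old}
n^{-1/2}+\{\log(n)/(nm)\}^{\nu/(2\nu+1)},\qquad m=2/(m_1^{-1}+m_2^{-1}),
\end{equation}
inherited from their estimator of $C_{XY}$. In their application they conclude, by inspecting the estimates, that depression scores and CD4+ counts are not appreciably associated. Such a conclusion concerns small singular values and small gaps. It raises two questions. How weak an association can these data measure? And how strong must it be before its shape can be recovered? We know of no lower bounds for singular components in this model, and we answer both questions up to constants.

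Recent minimax theory for discretely observed curves has dealt with other targets. Gupta and Sriperumbudur (2026) and Chang and Hu (2026) sharpen the rate for a covariance function. Yan and Yao (2026a) treat the regression coefficient. For the principal components of one process, Hall {\it et al.} (2006) showed that a fixed eigenvalue is easier to estimate than its eigenfunction. Zhou {\it et al.} (2025), Yan and Yao (2026b) and Chang and Hu (2026) let the index grow under a prescribed polynomial decay of the spectrum. A cross-covariance is different because it is not positive. Discarding all frequencies above $j$ moves the eigenvalues of a covariance by $O(j^{-2\nu})$. It can move the singular values of $C_{XY}$ by $j^{-\nu}$, since a smooth feature of $X$ may be correlated with a rough feature of $Y$.

The closest ideas come from Gaussian models. The exponent $2\nu/(4\nu+1)$ is classical for detecting a single function and for estimating its norm (Ingster and Suslina, 2003; Lepski {\it et al.}, 1999). For a $d_1\times d_2$ matrix in white noise, Th\'epaut and Verzelen (2021) debias the Gram matrix and estimate the operator norm at the rate $(d_1d_2)^{1/4}$. Cai and Zhang (2018) show that left and right singular subspaces have different rates. We borrow Gram debiasing from this literature. Our matrix, however, is infinite in both directions, so debiasing is needed on both sides and at many scales. Its noise is dependent and heteroscedastic, and has only two moments.

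The paper makes three contributions.
\begin{itemize}
\item[a)] We show that the minimax rate for the whole sequence of singular values is
\begin{equation}\label{delta}
\delta=n^{-1/2}+(nm)^{-2\nu/(4\nu+1)},
\end{equation}
with no logarithmic factor and no condition on rank or gaps.
\item[b)] If $\sigma_k$ is at distance $g$ from its neighbours, we show that the minimax rate for $\psi_k$ is $r(g)=\min\{1,\Delta(g)/g\}$, where
\begin{equation}\label{Delta}
\Delta(g)=n^{-\frac12}+(nm_1)^{-\frac{\nu}{2\nu+1}}+(nm_2)^{-\frac12}\,g^{-\frac1{4\nu+2}}+(nm_2)^{-\frac{4\nu}{4\nu+1}}\,g^{-1}.
\end{equation}
This holds uniformly in $k$, and the estimator does not need to know $g$.
\item[c)] We show that the joint covariance of $(X,Y)$ can be estimated at the rate $\delta$ up to separate rotations of the two curves. This gives optimal rates for regularized canonical correlations. We also give a test of independence that is valid in finite samples and detects associations of the smallest possible order.
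\end{itemize}

Section 2 sets up the model and reduces it to a matrix problem. Section 3 describes the estimators, Section 4 states their rates and the matching lower bounds, and Section 5 contains the proofs.

\section{Notation and basic results}
\subsection{Singular components}
Let $\mathcal T$ be a compact metric space with a probability measure $dt$ of full support, for instance $[0,1]$. In \eqref{svd}, $\sigma_1\ge\sigma_2\ge\dots\ge0$, and $(\psi_k)$ and $(\phi_k)$ are orthonormal in $L_2(\mathcal T)$. The $k$th gap is
\[
g_k=\min(\sigma_{k-1}-\sigma_k,\ \sigma_k-\sigma_{k+1}),\qquad \sigma_0=\infty .
\]
Singular functions are defined up to sign, so we compare them in the metric $\sin\angle(\psi,\widetilde\psi)=(1-\langle\psi,\widetilde\psi\rangle^2)^{1/2}$.

For a matrix $B$ we write $B'$ for the transpose and $\sigma_k(B)$ for the singular values. The operator, Frobenius and nuclear norms are $\|B\|$, $\|B\|_F$ and $\|B\|_*$.

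\subsection{Sample paths in a reproducing kernel Hilbert space}
Let $K(s,t)=\sum_j\rho_je_j(s)e_j(t)$ be a Mercer kernel, with $(e_j)$ orthonormal and $\rho_j\asymp j^{-2\nu}$. Necessarily $\nu>1/2$. Its RKHS $\HH$ has norm $\|f\|_\HH^2=\sum_j\langle f,e_j\rangle^2/\rho_j$, which dominates the supremum norm up to a constant. The $e_j$ need not be uniformly bounded.

In \eqref{model}, the pairs of curves, the times and the errors are all mutually independent. The times have a known density $p$, bounded away from zero and infinity. The errors of each type are identically distributed with mean zero. Fix $M>1$. We use three classes of laws, $\mathcal G\subset\mathcal F_4\subset\mathcal F$.
\begin{itemize}
\item In $\mathcal F$, the error variances are at most $M$ and $E[(1+\|X\|_\HH^2)(1+\|Y\|_\HH^2)]\le M$.
\item In $\mathcal F_4$, also $E(1+\|X\|_\HH^2+\|Y\|_\HH^2)^2\le M$.
\item In $\mathcal G$, moreover, $(X,Y)$ is centred Gaussian of finite rank and the errors are $N(0,1)$.
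\end{itemize}
The mean functions are unknown. Every law in $\mathcal G$ obeys a functional linear model $Y(t)=\int X(s)\beta(s,t)\,ds+\eta(t)$ with square integrable $\beta$.

Throughout, $\alpha\in(0,1)$ is a fixed error probability. Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $K$, $p$, $M$ and $\alpha$. The estimators may use these four quantities.

We identify functions and operators with their coefficients in $(e_j)$, and write $C$ for the matrix of $C_{XY}$. Put
\[
\widehat x_{i}=\Big(\frac1{m_1}\sum_{l=1}^{m_1}\frac{U_{il}\,e_j(S_{il})}{p(S_{il})}\Big)_{j\ge1},\qquad
\widehat y_{i}=\Big(\frac1{m_2}\sum_{l=1}^{m_2}\frac{V_{il}\,e_j(T_{il})}{p(T_{il})}\Big)_{j\ge1}.
\]
To remove the means we pair the subjects, and define the independent arrays
\[
Z_i=\widehat x_{2i-1}(\widehat y_{2i-1}-\widehat y_{2i})',\qquad i\le n/2.
\]
Let $\Lambda=\operatorname{diag}(j^{-\nu})$. For $a\ge0$, let $P_a$ be the projection on the coordinates $2^a\le j<2^{a+1}$. Set $P_{<a}=\sum_{a'<a}P_{a'}$, $P_{\ge a}=I-P_{<a}$ and $C_{ab}=P_aCP_b$.

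\begin{lemma}\label{Lbasic}
Under any law in $\mathcal F$ we have $EZ_i=C$ and, for finitely supported $x$ and $y$,
\begin{equation}\label{two}
\|\Lambda^{-1}C\Lambda^{-1}\|_*\lesssim1,\qquad
E(x'Z_iy)^2\lesssim\Big(\|\Lambda x\|^2+\frac{\|x\|^2}{m_1}\Big)\Big(\|\Lambda y\|^2+\frac{\|y\|^2}{m_2}\Big).
\end{equation}
The first bound implies
\begin{equation}\label{decay}
\|C_{ab}\|_*\lesssim2^{-\nu(a+b)},\qquad \sigma_i(CP_{\ge b})\lesssim2^{-\nu b}i^{-\nu-1},\qquad\sigma_i\lesssim i^{-2\nu-1}.
\end{equation}
It also implies that any sum of distinct blocks $C_{ab}$ with $a+b\ge L$ has norm $O(2^{-\nu L})$.
\end{lemma}

\section{Estimation procedures}
\subsection{Estimating a matrix up to a rotation}
For matrices with the same rows, define
\[
\dist(F,B)=\sup_{\|x\|=1}\big|\,\|F'x\|-\|B'x\|\,\big| .
\]
This depends only on $FF'$ and $BB'$. By the max--min formula it bounds $|\sigma_k(F)-\sigma_k(B)|$ for every $k$. A wide matrix is much easier to estimate in $\dist$ than in norm.

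\begin{lemma}\label{Lmat}
Suppose we have $N$ independent copies of a random $d_1\times d_2$ matrix $Z$ with mean $B$, and that $E(x'Zy)^2\le v$ for all unit vectors $x,y$.
\begin{itemize}
\item[(a)] For $t\ge d_1+d_2$ there is an estimator $\widehat B$ such that $\|\widehat B-B\|\lesssim(vt/N)^{1/2}$ with probability at least $1-e^{-t}$.
\item[(b)] Let a bound $R\ge\|B\|$ be known, let $0<h\le1$, and let $t\ge d_1\log(3/h)$. There is a $d_1\times d_2$ estimator $F$ with $\|F\|\le R$ such that, with probability at least $1-e^{-t}$,
\[
\dist(F,B)\lesssim\big\{v\,(t+\sqrt{td_2})/N\big\}^{1/2}+Rh .
\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{Lrot}
Let $F$ and $B$ be $d_1\times d_2$ matrices of norm at most $R$, with $d_1\le d_2$ and $\dist(F,B)\le\eta$. Then $\|F-BO\|\lesssim\eta\log(e+R/\eta)$ for some orthogonal matrix $O$.
\end{lemma}

\begin{lemma}\label{Lrect}
For integers $L_1,L_2\ge0$, any fixed fraction of the $Z_i$ yields an estimator of $P_{<L_1}CP_{<L_2}$ whose error in operator norm is, with probability at least $1-\alpha/4$, at most a constant times
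\[
n^{-1/2}+\{2^{L_1}/(nm_1)\}^{1/2}+\{2^{L_2}/(nm_2)\}^{1/2}.
\]
\end{lemma}

\subsection{Singular values}\label{Sval}
Let $J$ be the smallest nonnegative integer with $2^{-2\nu J}\le\delta$. The blocks with $a+b\ge2J$ are negligible. The others form a square, $a,b<J$, and two long arms, $b\ge J$ and $a\ge J$. The square can be estimated to accuracy $\delta$. In general the arms cannot, but we need them only up to rotations of the high frequencies.

An arm consists of $J$ dyadic strips, and each strip can have error of order $\delta$ in $\dist$. To keep these errors from accumulating, we first find the few row directions that matter in each strip. Split the $Z_i$ into two halves. Put $\gamma=1/(\nu+2)$, and take a large constant $D_0$ and then a large constant $D_1\ge1$. The bounds $R$ below are those given by \eqref{decay}.
\begin{enumerate}
\item Estimate $P_{<J}CP_{<J}$ by the matrix $\widehat C_0$ of Lemma \ref{Lrect}.
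\item For each block with $b\ge J$ and $l=2J-a-b\ge1$, apply Lemma \ref{Lmat}(b) to the $P_aZ_iP_b$ of the first half, with
\[
R\asymp2^{-\nu(a+b)},\qquad h=2^{-(\nu+1)l},\qquad t=D_0\,l\,2^a .
\]
Let $\Pi_{ab}$ project on those left singular vectors of the result whose singular values exceed $2\eta_l$, where $\eta_l=D_1\delta2^{-l/5}$.
\item For $J\le b<2J$, put $u=2J-b$ and $\Pi_b=\sum_{a<u}\Pi_{ab}$. Apply Lemma \ref{Lmat}(b) to the $\Pi_bZ_iP_b$ of the second half, viewed as $(\rank\Pi_b)\times2^b$ matrices, with
\[
R\asymp2^{-\nu b},\qquad h=2^{-(\nu+1)u},\qquad t=D_0\,u^2\,2^{(1-\gamma)u}.
\]
Call the result $F_b$. If the rank is zero or too large for this $t$, set $F_b=0$. Put $F=\sum_bF_b$.
\item Repeat steps 2 and 3 with the transposed arrays to obtain $\widetilde F$. Set
\[
\widehat C=\widehat C_0+F+\widetilde F',\qquad\widehat\sigma_k=\sigma_k(\widehat C).
\]
\end{enumerate}
If $\delta$ exceeds a small constant we simply set $\widehat C=0$. Note that $\widehat C$ estimates a rotated copy of $C$. Its singular vectors do not estimate $\psi_k$ and $\phi_k$.

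\subsection{Singular functions}\label{Sfun}
Split the $Z_i$ into three parts. From the first, compute the $\widehat\sigma_j$ and their $k$th gap $\widehat g_k$. Put $g=\min(\widehat g_k/2,1)$ and $\Delta=\Delta(g)$. If $g=0$ or $\Delta>g$, let $\widehat\psi_k$ be any unit vector. Otherwise let $Q\le H\le L$ be the smallest nonnegative integers with
\[
2^{-(2\nu+1)Q}\le g,\qquad2^{-2\nu H}\le\Delta g,\qquad2^{-\nu L}\le\Delta,
\]
and define
\[
B_*=P_{<L}CP_{<Q},\qquad B_b=P_{<L-b}\,CP_b\quad(Q\le b<H).
\]
Estimate $B_*$ by the matrix $\widehat B_*$ of Lemma \ref{Lrect}, using the second part. Let $\widehat B_b$ and $\widetilde B_b$ be the averages of $P_{<L-b}Z_iP_b$ over the second and third parts. We estimate $A=CC'$ by
\[
\widehat A=\widehat B_*\widehat B_*'+\frac12\sum_{Q\le b<H}\big(\widehat B_b\widetilde B_b'+\widetilde B_b\widehat B_b'\big),
\]
and let $\widehat\psi_k$ be a unit eigenvector for its $k$th largest eigenvalue. The estimator of $\phi_k$ is obtained by exchanging $X$ and $Y$. The possibility of estimating $A$ directly, instead of squaring an estimate of $C$, was raised in Remark 2 of Mostafaiy {\it et al.} (2017).

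\section{Rates of convergence}
All statements hold for every $n\ge2$ and, unless stated otherwise, all $m_1,m_2\ge1$. Infima run over all estimators based on the data \eqref{model}.

\begin{theorem}\label{T1}
There are constants $D,c>0$ such that
\[
\sup_{\PP\in\mathcal F}\PP\Big\{\sup_{k\ge1}|\widehat\sigma_k-\sigma_k|>D\delta\Big\}\le\alpha,
\qquad
\inf_{\widetilde\sigma}\sup_{\PP\in\mathcal G}\PP\big\{|\widetilde\sigma-\sigma_1|\ge c\delta\big\}\ge\frac14 .
\]
\end{theorem}

The root-$n$ rate is therefore attainable exactly when $m\gtrsim n^{1/(4\nu)}$. This is the square root of the sampling frequency $n^{1/(2\nu)}$ that is needed for a mean function (Cai and Yuan, 2011).

\begin{theorem}\label{T2}
Let $r(g)=\min\{1,\Delta(g)/g\}$, with $\Delta$ as in \eqref{Delta} and $r(0)=1$. There are constants $D,c>0$ such that, for every $k\ge1$,
\[
\sup_{\PP\in\mathcal F}\PP\big\{\sin\angle(\widehat\psi_k,\psi_k)>D\,r(g_k)\big\}\le\alpha,
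\]
and, for every $k\ge1$ and $0<g\le ck^{-2\nu-1}$,
\[
\inf_{\widetilde\psi}\ \sup_{\PP\in\mathcal G:\ g\le g_k\le6g}\PP\big\{\sin\angle(\widetilde\psi,\psi_k)\ge c\,r(g)\big\}\ge\frac14 .
\]
The same statements hold for $\phi_k$ with $m_1$ and $m_2$ exchanged.
\end{theorem}

By \eqref{decay} we always have $g_k\lesssim k^{-2\nu-1}$. So, up to a constant, the lower bound covers every gap that can occur.

\begin{remark}\rm
Each term of \eqref{Delta} has its own cause. The first is variation between subjects. The second is the cost of smoothing $\psi_k$. The third appears because as many as $g^{-1/(2\nu+1)}$ other components can have singular values of order $g$, and noise in $Y$ mixes them with the $k$th. The fourth comes from features of $Y$ that are too rough to be detected but still tilt $\psi_k$. For $g\le1$, uniformly consistent estimation of $\psi_k$ is possible if and only if
\[
g\gg n^{-1/2}+(nm_1)^{-\nu/(2\nu+1)}+(nm_2)^{-2\nu/(4\nu+1)} .
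\]
\end{remark}

\begin{remark}\rm
Take $\nu=2$, $m_2=1$ and $m_1\ge n^{1/4}$. The bound \eqref{old} is then of order $(\log n/n)^{2/5}$. The optimal rate for the singular values is $n^{-4/9}$. For a fixed gap, the optimal rates are $n^{-1/2}$ for $\psi_k$ and $n^{-2/5}$ for $\phi_k$. When $n^{-4/9}\ll g\ll n^{-2/5}$, the function $\psi_k$ can be estimated consistently although its partner $\phi_k$ cannot.
\end{remark}

\begin{remark}\rm
Theorem \ref{T2} with a fixed gap, together with the Davis--Kahan inequality, shows that $C$ cannot be estimated in operator norm faster than $(nm)^{-\nu/(2\nu+1)}$. Hence Theorem \ref{T1} cannot be obtained by estimating $C$ and applying Weyl's inequality. A single singular value with a fixed gap is easier than the whole sequence. If $\bar Z$ is the mean of a fresh part of the sample, then $|\widehat\psi_k'\bar Z\widehat\phi_k|$ has error $O_p(n^{-1/2})$, because the two angles enter the bias only quadratically and $\nu>1/2$.
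\end{remark}

We next test for association. Let $q=\lceil1/\alpha\rceil$, and tune $\widehat\sigma_1$ for error probability $\alpha/(q+1)$. Recompute it $q$ times, each time after multiplying the $Z_i$ by fresh independent random signs. Reject independence if the original value exceeds all $q$ recomputed values.

\begin{corollary}\label{C1}
If $X$ and $Y$ are independent, this test rejects with probability at most $\alpha$, with no smoothness or moment condition. It rejects with probability at least $1-\alpha$ under every law in $\mathcal F$ with $\sigma_1\ge D\delta$. Conversely, every test of level $\alpha$ has power at most $\alpha+1/4$ against some law in $\mathcal G$ with $\sigma_1\ge c\delta$.
\end{corollary}

For fully observed data, Berrett {\it et al.} (2021) obtained minimax optimal permutation tests of independence.

With two measurements per curve the marginal covariances can also be estimated. Theorem \ref{T1} then extends to the covariance operator $\Sigma$ of the pair $(X,Y)$.

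\begin{theorem}\label{T3}
Let $m_1,m_2\ge2$. There are a constant $D$ and a nonnegative definite estimator $\widehat\Sigma$ such that, under every law in $\mathcal F_4$, with probability at least $1-\alpha$,
\[
\inf_{O_X,O_Y}\big\|\widehat\Sigma-(O_X\oplus O_Y)'\,\Sigma\,(O_X\oplus O_Y)\big\|\le D\delta,
\]
where $O_X$ and $O_Y$ range over orthogonal operators.
\end{theorem}

Thus any summary of $\Sigma$ that is unchanged by such rotations, and is Lipschitz in operator norm on bounded sets, can be estimated at the rate $\delta$.

\begin{corollary}\label{C2}
Let $m_1,m_2\ge2$ and fix $\lambda>0$. Theorem \ref{T1} holds, with $\mathcal F_4$ in place of $\mathcal F$ and with constants depending on $\lambda$, for the singular values of each of
\[
(C_{XX}+\lambda I)^{-1/2}\,C_{XY}\,(C_{YY}+\lambda I)^{-1/2}\qquad\text{and}\qquad(C_{XX}+\lambda I)^{-1}C_{XY},
\]
estimated by substituting $\widehat\Sigma$.
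\end{corollary}

The first operator gives the regularized canonical correlations, and the second is the ridge regression coefficient. Wang {\it et al.} (2016) list canonical correlation analysis for sparse data as an open problem. Corollary \ref{C2} settles the rate for the correlations at a fixed ridge.

The estimators in Lemma \ref{Lmat} use exhaustive search. This can be avoided at a logarithmic cost.

\begin{proposition}\label{P1}
Given the functions $e_j$, the upper bounds in Theorems \ref{T1}--\ref{T3} are attained up to a power of $\log n$ in polynomial time, using only truncated averages, matrix products and spectral decompositions.
\end{proposition}

\begin{remark}\rm
We do not need the kurtosis conditions of Mostafaiy {\it et al.} (2017), or fourth moments of the errors. On the other hand, they allow an unknown design density. We take it to be known, as it is in the uniform designs of Zhou {\it et al.} (2025) and Yan and Yao (2026b). We do not treat unknown $\nu$, or curves of different smoothness.
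\end{remark}

\section{Proofs}
\subsection{Proof of Lemma \ref{Lbasic}}
Given the curves, $x'\widehat x_i$ is an average of $m_1$ independent terms. Its conditional mean $x'X_i$ is $O(\|X_i\|_\HH\|\Lambda x\|)$. Its conditional variance is at most $(\|X_i\|_\infty^2+M)\|x\|^2/(m_1\inf p)$. Hence
\[
E[(x'\widehat x_i)^2\mid X_i,Y_i]\lesssim(1+\|X_i\|_\HH^2)(\|\Lambda x\|^2+\|x\|^2/m_1).
\]
The analogous bound holds for $\widehat y_i$, which is conditionally independent of $\widehat x_i$. This gives $EZ_i=C$ and the second bound in \eqref{two}.

The matrix $\Gamma=\Lambda^{-1}C\Lambda^{-1}$ is the mean of a rank one matrix whose norm is of order $\|X-EX\|_\HH\|Y-EY\|_\HH$. So $\|\Gamma\|_*\lesssim1$ and $\sigma_i(\Gamma)\lesssim1/i$. Now \eqref{decay} follows from $C=\Lambda\Gamma\Lambda$ and the inequality $\sigma_{i+j-1}(B_1B_2)\le\sigma_i(B_1)\sigma_j(B_2)$. Finally, $\sum_{a+b\ge L}\|C_{ab}\|_F^2\le2^{-2\nu L}\|\Gamma\|_F^2$. $\blacksquare$

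\subsection{Proof of Lemma \ref{Lmat}}
Since $\|B\|\le\sqrt v$, the zero estimator works in both parts when $t$ exceeds a small multiple of $N$. Assume that it does not.

(a) Take $1/4$-nets of the two unit spheres, with at most $9^{d_1+d_2}$ pairs of points. For each pair, a median of $O(t)$ group means estimates $x'By$ within $O(\sqrt{vt/N})$, except with probability $e^{-4t}$. Let $\widehat B$ minimize the largest discrepancy from these estimates. The claim follows from a union bound, because $\|\widehat B-B\|$ is at most twice the maximum of $|x'(\widehat B-B)y|$ over the nets.

(b) Fix a unit vector $x$ and put $\mu=B'x$. We first construct an estimator $\ell_x$ such that
\begin{equation}\label{norm}
\big|\ell_x-\|\mu\|\big|\lesssim\{v(t+\sqrt{td_2})/N\}^{1/2}\quad\text{with probability at least }1-e^{-2t}.
\end{equation}
The argument adapts the median-of-means technique of Lugosi and Mendelson (2019). Pairs of groups were used for $U$-statistics by Joly and Lugosi (2016).

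Let $q=4\lceil24t\rceil$. Form $2q$ disjoint groups of equal size $\lfloor N/(2q)\rfloor$, and write the group means of $Z'x$ as $\mu+w_i$ and $\mu+\widetilde w_j$, for $i,j\le q$. The $w_i$ and $\widetilde w_j$ are independent, identically distributed and centred. Their covariance is at most $s^2I$, where $s^2\asymp vq/N$. Put
\[
G_{ij}=\langle\mu+w_i,\mu+\widetilde w_j\rangle,\qquad
\Xi=\max_{I,\widetilde I}\Big|\sum_{i\in I,\,j\in\widetilde I}(G_{ij}-\|\mu\|^2)\Big|,
\]
where $I$ and $\widetilde I$ range over subsets of $\{1,\dots,q\}$.

The terms linear in $\mu$ contribute at most $2q^2s\|\mu\|$ to $E\Xi$. The rest of $\Xi$ is at most $\max_I\sum_j|\langle w_I,\widetilde w_j\rangle|$, where $w_I=\sum_{i\in I}w_i$. For any bounded set $\mathcal U$, symmetrization and the contraction principle give
\[
E\sup_{u\in\mathcal U}\sum_j|\langle u,\widetilde w_j\rangle|\le qs\sup_{u\in\mathcal U}\|u\|+2E\sup_{u\in\mathcal U}\Big\langle u,\sum_j\omega_j\widetilde w_j\Big\rangle,
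\]
with independent random signs $\omega_j$. Taking the unit ball for $\mathcal U$ shows that $E\max_I\|w_I\|\le qs+2s\sqrt{qd_2}$. Next take $\mathcal U=\{w_I\}$, conditionally on the $w_i$. The last term then has mean at most $2\sum_iE|\langle w_i,\sum_j\omega_j\widetilde w_j\rangle|\le2qs^2\sqrt{qd_2}$. Altogether
\[
E\Xi\le q^2\zeta,\qquad\zeta=2s\|\mu\|+s^2\big(1+4\sqrt{d_2/q}\big).
\]

So the set $\mathcal A$ of configurations $(w,\widetilde w)$ with $\Xi\le2q^2\zeta$ has probability at least $1/2$. For a product measure on $k$ coordinates, the points at Hamming distance at least $z$ from $\mathcal A$ have probability at most $e^{-z^2/k}/\PP(\mathcal A)$ (Talagrand, 1995, Proposition 2.1.1). Take $k=2q$ and $z=q/4$. Except with probability $2e^{-q/32}\le e^{-2t}$, there are sets $I_0,\widetilde I_0$ of size $3q/4$ on which the data agree with a member of $\mathcal A$. Then the average of $G_{ij}$ over every $(q/2)\times(q/2)$ submatrix of $I_0\times\widetilde I_0$ is within $8\zeta$ of $\|\mu\|^2$.

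For each $(3q/4)\times(3q/4)$ submatrix of $G$, compute the smallest average over its $(q/2)\times(q/2)$ submatrices. Let $\ell_x^2$ be the positive part of the largest such value. The choice $I_0\times\widetilde I_0$ shows that $\ell_x^2\ge\|\mu\|^2-8\zeta$. Every other choice shares a $(q/2)\times(q/2)$ submatrix with this one, so $\ell_x^2\le\|\mu\|^2+8\zeta$. For nonnegative numbers,
\begin{equation}\label{root}
|y^2-z^2|\le\eta z+\eta^2\quad\text{implies}\quad|y-z|\le2\eta .
\end{equation}
This proves \eqref{norm}.

Finally take an $h$-net of the unit sphere with at most $(3/h)^{d_1}\le e^t$ points. Let $F$ minimize the largest value of $|\,\|F'x\|-\ell_x|$ on the net, subject to $\|F\|\le R$. The matrix $B$ is a competitor, and both $\|F'x\|$ and $\|B'x\|$ are $R$-Lipschitz in $x$. A union bound completes the proof. $\blacksquare$

\subsection{Proof of Lemma \ref{Lrot}}
Put $G_1=BB'$ and $G_2=FF'$. As in Kato (1973), we use the formula
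\[
G_2^{1/2}-G_1^{1/2}=\frac2\pi\int_0^\infty z^2\big\{(G_1+z^2I)^{-1}-(G_2+z^2I)^{-1}\big\}\,dz .
\]
The hypothesis gives $G_2+z^2I\le(1+\eta/z)^2(G_1+z^2I)$, and the same with the indices exchanged. Inverting these inequalities shows that the integrand has norm at most $\min(1,2\eta/z)$. By the resolvent identity its norm is also at most $\|G_1-G_2\|/z^2\le2R\eta/z^2$. Hence $\|G_2^{1/2}-G_1^{1/2}\|\lesssim\eta\log(e+R/\eta)$.

As $d_1\le d_2$, we can write $B=G_1^{1/2}W_1$ and $F=G_2^{1/2}W_2$, where $W_1$ and $W_2$ have orthonormal rows. Choose $O$ with $W_1O=W_2$. $\blacksquare$

\subsection{Proof of Lemma \ref{Lrect}}
The rectangle is the sum of the pieces $P_aCP_{<\min(a+1,L_2)}$ for $a<L_1$ and $P_{<\min(b,L_1)}CP_b$ for $b<L_2$. A piece of the first kind has both dimensions $O(2^a)$, and \eqref{two} gives $v\lesssim2^{-2\nu a}+1/m_1$. Apply Lemma \ref{Lmat}(a) with $t$ a large multiple of $2^a$. The failure probabilities sum to less than $\alpha/8$. Since $2\nu>1$, the errors sum to at most a constant times
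\[
\sum_{a<L_1}\Big(\frac{2^{(1-2\nu)a}}n+\frac{2^a}{nm_1}\Big)^{1/2}\lesssim n^{-1/2}+\Big(\frac{2^{L_1}}{nm_1}\Big)^{1/2}.
\]
The pieces of the second kind are treated in the same way. $\blacksquare$

\subsection{Proof of the upper bound in Theorem \ref{T1}}\label{Sup1}
Since $\sigma_1\lesssim1$, we may assume that $\delta$ is small, so that $n$ and $J$ are large. Then $2^{-2\nu J}\asymp\delta$, and \eqref{delta} gives $1/n+2^J/(nm)\lesssim\delta^2$. By \eqref{two}, every application of Lemma \ref{Lmat} in steps 2 and 3 has $v\lesssim2^{-2\nu J}+1/m$. Therefore
\begin{equation}\label{vN}
v/N\lesssim\delta^22^{-J}.
\end{equation}
For large $D_0$, the failure probabilities $e^{-t}$ in these two steps sum to less than $\alpha/4$. We argue outside the failure events.

\emph{Step 2.} Here $R\asymp\delta2^{\nu l}$. Since $a<b$, we have $t+\sqrt{t2^b}\lesssim l\,2^{(a+b)/2}=l\,2^{J-l/2}$. By \eqref{vN}, the error in $\dist$ is $O(\delta\sqrt l\,2^{-l/4})$, which is at most $\eta_l$ for large $D_1$. This has two consequences.

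First, $\|(P_a-\Pi_{ab})C_{ab}\|\le3\eta_l$. Blocks with the same $l$ occupy disjoint rows and disjoint columns, so the norm of their sum is the largest of their norms. Summing over $l$, and using Lemma \ref{Lbasic} for the blocks with $a+b\ge2J$, we get
\begin{equation}\label{resid}
\Big\|P_{<J}CP_{\ge J}-\sum_{J\le b<2J}\Pi_bCP_b\Big\|\lesssim\delta+\sum_{l\ge1}\eta_l\lesssim\delta .
\end{equation}

Second, the rank of $\Pi_{ab}$ is at most the number of singular values of $C_{ab}$ that exceed $\eta_l$. By \eqref{decay}, this number is at most $\|C_{ab}\|_*/\eta_l\lesssim2^{(\nu+1)l}$. The rank is also at most $2^a$. A minimum is at most a weighted geometric mean, and $\gamma(\nu+1)=1-\gamma$. Hence
\begin{equation}\label{rank}
\rank\Pi_b\lesssim\sum_{a+l=u}\min\{2^a,2^{(\nu+1)l}\}\le u\,2^{(1-\gamma)u}.
\end{equation}
The constant in \eqref{rank} does not depend on $D_0$ or $D_1$.

\emph{Step 3.} Condition on the first half. By \eqref{rank}, the chosen $t$ is admissible in Lemma \ref{Lmat}(b) for large $D_0$. Also $\rank\Pi_b\le2^b$, because $u\le J\le b$ and $J$ is large. Here $R\asymp\delta2^{\nu u}$, and $u+b=2J$ gives $t+\sqrt{t2^b}\lesssim u^22^{J-\gamma u/2}$. By \eqref{vN},
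\[
\dist(F_b,\Pi_bCP_b)\lesssim\delta\,u\,2^{-\gamma u/4}.
\]
Lemma \ref{Lrot} provides an orthogonal map $O_b$ of the range of $P_b$ such that
\[
\|F_b-\Pi_bCP_bO_b\|\lesssim\delta\,u^22^{-\gamma u/4}.
\]
These bounds are summable in $u$. Let $O$ act as $O_b$ on the blocks $J\le b<2J$, and as the identity elsewhere. Together with \eqref{resid}, we obtain
\begin{equation}\label{arm}
\|F-P_{<J}CP_{\ge J}O\|\lesssim\delta,\qquad OP_{<J}=P_{<J}O=P_{<J}.
\end{equation}

The transposed construction gives an operator $\widetilde O$ in the same way. Now
\[
\widetilde O'CO=P_{<J}CP_{<J}+P_{<J}CP_{\ge J}O+\widetilde O'P_{\ge J}CP_{<J}+\widetilde O'P_{\ge J}CP_{\ge J}O .
\]
By Lemma \ref{Lrect} and \eqref{arm}, the first three terms are within $O(\delta)$ of $\widehat C_0$, $F$ and $\widetilde F'$. By Lemma \ref{Lbasic}, the last has norm $O(\delta)$. Thus $\|\widehat C-\widetilde O'CO\|\lesssim\delta$ with probability at least $1-\alpha$. Since $\widetilde O'CO$ has the same singular values as $C$, Weyl's inequality finishes the proof. $\blacksquare$

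\subsection{Proof of the upper bound in Theorem \ref{T2}}
By Theorem \ref{T1}, $|\widehat g_k-g_k|\le D_2\delta$ with probability at least $1-\alpha/4$, for some constant $D_2$. If $g_k<2D_2\delta$, then the first, second and fourth terms of \eqref{Delta} show that $r(g_k)\gtrsim1$, and there is nothing to prove. Otherwise $g\le g_k\lesssim g$ on this event, so $r(g)\asymp r(g_k)$. We condition on the first part of the sample. We may assume that $\Delta/g$ is smaller than any given constant. The four terms of \eqref{Delta} give, in order,
\begin{equation}\label{four}
\frac1n\le\Delta^2,\qquad\frac{2^L}{nm_1}\lesssim\Delta^2,\qquad\frac{2^Q}{nm_2}\lesssim\Delta^2,\qquad\frac{2^{H/2}}{nm_2}\lesssim\Delta g .
\end{equation}
Define the norm $\|x\|_g=(\|C'x\|^2+g^2\|x\|^2)^{1/2}$. We claim that, with probability at least $1-\alpha/2$,
\begin{equation}\label{rel}
|x'(\widehat A-A)x|\le\eta\,\|x\|\,\|x\|_g\quad\text{for all }x,\qquad\text{where }\eta\asymp\Delta .
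\end{equation}

\emph{Truncation.} Let $\|x\|=1$ and $B=B_*+\sum_bB_b$. The summands occupy disjoint columns, so $BB'=B_*B_*'+\sum_bB_bB_b'$. By Lemma \ref{Lbasic}, $\|CP_{<H}-B\|\lesssim\Delta$ and $\|CP_{\ge H}\|^2\lesssim\Delta g$. It follows that $\|B'x\|\lesssim\|x\|_g$ and $|x'(A-BB')x|\lesssim\Delta\|x\|_g$.

\emph{Low columns.} Lemma \ref{Lrect} and \eqref{four} give $\|\widehat B_*-B_*\|\lesssim\Delta$. Hence
\[
|x'(\widehat B_*\widehat B_*'-B_*B_*')x|\lesssim\Delta\|B_*'x\|+\Delta^2\lesssim\Delta\|x\|_g .
\]

\emph{High columns.} Put $W_b=\widehat B_b-B_b$ and $\widetilde W_b=\widetilde B_b-B_b$. For a fixed matrix $T$, sum \eqref{two} over the rows $j<2^{L-b}$ and the columns of $T$. With \eqref{four}, this gives
\begin{equation}\label{wb}
E\|W_bT\|_F^2\lesssim\frac1n\Big(1+\frac{2^{L-b}}{m_1}\Big)\Big(2^{-2\nu b}+\frac1{m_2}\Big)\|T\|_F^2\lesssim v_b\|T\|_F^2,\qquad v_b=\frac{\Delta^2}{2^{b}}+\frac1{nm_2}.
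\end{equation}
The same holds for $\widetilde W_b$. Applying \eqref{wb} twice and using independence, we get $E\|W_b\widetilde W_b'\|_F^2\lesssim v_b^22^b$. By \eqref{four},
\begin{equation}\label{quad}
\sum_bE\|W_b\widetilde W_b'\|_F\lesssim\Delta^2+2^{H/2}/(nm_2)\lesssim\Delta g .
\end{equation}

For the terms linear in the noise, put $T_b=B_b'(B_bB_b'+g^2I)^{-1/2}$. Then
\[
|x'W_bB_b'x|\le\|W_bT_b\|_F\,(\|B_b'x\|^2+g^2)^{1/2}\lesssim\|W_bT_b\|_F\,\|x\|_g .
\]
By \eqref{decay} and comparison with an integral,
\[
\|T_b\|_F^2\lesssim\sum_{i\ge1}\min\{1,\ g^{-2}2^{-2\nu b}i^{-2\nu-2}\}\lesssim(2^{-\nu b}/g)^{1/(\nu+1)}\le2^Q\,2^{-\nu(b-Q)/(\nu+1)}.
\]
For $b\ge Q$, \eqref{four} gives $v_b2^Q\lesssim\Delta^2$. So \eqref{wb} yields $\sum_bE\|W_bT_b\|_F\lesssim\Delta$, and likewise for $\widetilde W_b$. Markov's inequality, applied to these two sums and to \eqref{quad}, completes the proof of \eqref{rel}.

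\emph{Perturbation.} We may assume that $\eta\le g/12$. Complete the $\psi_l$ to an orthonormal eigenbasis of $A$, with $\sigma_l=0$ on its kernel. Put $\tau_l=(\sigma_l^2+g^2)^{1/2}$. Since $\sigma_k\ge g_k\ge g$, for $l\ne k$ we have
\[
|\tau_l-\tau_k|=|\sigma_l-\sigma_k|\,\frac{\sigma_l+\sigma_k}{\tau_l+\tau_k}\ge\frac g3 .
\]
By \eqref{rel}, $(x'\widehat Ax+g^2)^{1/2}$ is within $\eta$ of $\|x\|_g$ on the unit sphere. By the max--min formula, the $k$th eigenvalue of $\widehat A$ is therefore $\widehat\tau^2-g^2$, with $|\widehat\tau-\tau_k|\le\eta$. In particular $|\tau_l-\widehat\tau|\ge g/4$ for $l\ne k$.

Polarizing \eqref{rel} for unit vectors and then rescaling gives
\[
|y'(\widehat A-A)x|\le\eta\,(\|y\|\,\|x\|_g+\|x\|\,\|y\|_g).
\]
Write $\widehat\psi_k=\sum_lc_l\psi_l$ and $\theta^2=\sum_{l\ne k}c_l^2$, so that $\theta=\sin\angle(\widehat\psi_k,\psi_k)$. Take
\[
y=\sum_{l\ne k}\frac{\operatorname{sign}(\tau_l-\widehat\tau)}{\tau_l+\widehat\tau}\,c_l\,\psi_l .
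\]
Then $\|y\|\le\theta/\widehat\tau$, $\|y\|_g\le\theta$ and $\|\widehat\psi_k\|_g\le\widehat\tau+\eta\le2\widehat\tau$. Hence
\[
\frac{g\theta^2}4\le\sum_{l\ne k}|\tau_l-\widehat\tau|\,c_l^2=y'(A-\widehat A)\widehat\psi_k\le3\eta\theta .
\]
Thus $\theta\le12\eta/g\lesssim\Delta/g$. $\blacksquare$

\subsection{Proof of the lower bounds in Theorems \ref{T1} and \ref{T2}}\label{Slow}
Put $f_j=e_{2j-1}$. For $d\ge1$, $h\ge0$ and a vector of signs $\omega$, define
\[
h_\omega=\frac h{\sqrt d}\sum_{j=2}^{d+1}\omega_jf_j,\qquad\text{so that}\quad\|h_\omega\|=h,\quad\|h_\omega\|_\HH\lesssim hd^\nu .
\]
The next lemma is Ingster's mixture argument, arranged so that bounded eigenfunctions are not needed. Write $\delta_2=(nm_2)^{-2\nu/(4\nu+1)}$.

\begin{lemma}\label{Lmix}
Suppose we observe independent standard normal variables $z_1,\dots,z_n$, the times $T_{ij}$, and $z_ih_\omega(T_{ij})+\epsilon_{ij}$ for $j\le m_2$, with standard normal errors. Let $d=\lceil(nm_2)^{2/(4\nu+1)}\rceil$ and $h\le c\,\delta_2$. Then $\|h_\omega\|_\HH\lesssim c$. For small $c$, the law of the data with uniformly random $\omega$ is within $1/4$ in total variation of the law with $h=0$.
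\end{lemma}

\noindent\emph{Proof.} The choice of $d$ gives $hd^\nu\lesssim c$ and $nm_2h^2/\sqrt d\le c^2$. In particular $\|h_\omega\|_\infty\le1/2$ for small $c$. Put $\Gamma_1=\sum_iz_i^2$ and $\Gamma_2=\sum_iz_i^4e^{z_i^2/4}$. With probability at least $7/8$ we have $\Gamma_1+\Gamma_2\lesssim n$, and we condition on such values of the $z_i$. Let $\widetilde\omega$ be an independent copy of $\omega$. Since $e^y\le1+y+y^2e^{|y|}$, the chi-square divergence satisfies
\[
1+\chi^2=E\prod_i\Big(\int e^{z_i^2h_\omega h_{\widetilde\omega}}p\Big)^{m_2}\le Ee^{I_1+I_2},
\]
where $I_1=m_2\Gamma_1\int h_\omega h_{\widetilde\omega}\,p$ and $I_2=m_2\Gamma_2\int h_\omega^2h_{\widetilde\omega}^2\,p$.

Given $\widetilde\omega$, the variable $I_1$ is linear in $\omega$. By Bessel's inequality, the sum of its squared coefficients is $O(n^2m_2^2h^4/d)=O(c^4)$. So $Ee^{2I_1}\le e^{O(c^4)}$.

Given $\widetilde\omega$, we have $2I_2=\omega'G\omega$ with $G$ nonnegative definite. Mercer's expansion of $K(t,t)$ shows that $\sum_{j\le d+1}f_j(t)^2\lesssim d^{2\nu}$. Thus $\operatorname{tr}G\lesssim nm_2(h^2/d)\,d^{2\nu}h^2\lesssim c^4$. Comparison of signs with Gaussian variables gives $Ee^{\omega'G\omega}\le\det(I-2G)^{-1/2}\le e^{O(c^4)}$.

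By the Cauchy--Schwarz inequality, $\chi^2\lesssim c^4$. The total variation distance is therefore at most $1/8+O(c^2)$. $\blacksquare$

\medskip
In what follows, $\xi_0,\xi_1,\dots$ are independent standard normal scores of one subject. Revealing scores can only help the statistician. Fix a small constant $\kappa>0$, and then a much smaller constant $c>0$. Every pair below satisfies $E\|X\|_\HH^2+E\|Y\|_\HH^2\lesssim\kappa^2$. By the equivalence of Gaussian moments, it then belongs to $\mathcal G$.

\medskip
\noindent\emph{Singular values.} Take $X=\kappa\xi_1f_1$, and compare $Y=0$ with $Y=\xi_1h_\omega$, where $h=c\delta_2$ and $\omega$ is uniform. Then $\sigma_1$ equals $0$ or $\kappa c\delta_2$. By Lemma \ref{Lmix}, the two laws of the data are within $1/4$ in total variation. Exchanging $X$ and $Y$ gives the same conclusion with $m_1$ in place of $m_2$. For the term $n^{-1/2}$, keep $X$ and compare $Y=\kappa\xi_0f_1$ with $Y=\kappa(\xi_0+cn^{-1/2}\xi_1)f_1$. Even for fully observed curves, the Kullback--Leibler divergence is $c^2/2$.

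We conclude that some law with independent curves is within $1/4$ of a mixture of laws with $\sigma_1\gtrsim\delta$. This gives the lower bound in Theorem \ref{T1}.

\medskip
\noindent\emph{Singular functions.} Let $g\le\kappa^2k^{-2\nu-1}$. We construct four families, one for each term of \eqref{Delta}. All have $4g\le\sigma_1\le6g$ and $\sigma_2\le g$, and we bound the error in $\psi_1$.

This suffices for index $k$. Add $\sqrt{8g}\sum_{i<k}\zeta_ie_{2i}$ to both curves, with new revealed standard normal scores $\zeta_i$. This term has expected squared $\HH$-norm $O(gk^{2\nu+1})=O(\kappa^2)$. It creates $k-1$ singular values equal to $8g$, in directions orthogonal to all $f_j$. So $\psi_1$ becomes $\psi_k$, with $2g\le g_k\le6g$, and no divergence changes.

\emph{First term.} Let $h=\min(g,cn^{-1/2})$ and
\[
X=\kappa(\xi_1f_1+\xi_2f_2),\qquad Y=\{\kappa\xi_0+(4g\xi_1\pm h\xi_2)/\kappa\}f_1 .
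\]
Then $\psi_1$ is proportional to $4gf_1\pm hf_2$, and the two directions make an angle of order $h/g$. The Kullback--Leibler divergence for fully observed curves is $2nh^2/\kappa^4$, which is small. Le Cam's two-point method gives an error of order $h/g$ with probability at least $1/4$.

\emph{Fourth term.} Keep this $X$. Let $h=\min(g,c\delta_2)$, take $d$ from Lemma \ref{Lmix}, and put
\[
Y=\{4g\xi_1f_1+(\xi_1+\xi_2)h_\omega\}/\kappa .
\]
For every $\omega$, the matrix of $CC'$ in the coordinates $f_1,f_2$ is
\[
\begin{pmatrix}16g^2+h^2&h^2\\h^2&h^2\end{pmatrix}.
\]
Its leading eigenvector makes an angle $\vartheta$ with $f_1$, where $\tan2\vartheta=h^2/(8g^2)$. For $h=0$ it equals $f_1$. Reveal the scores and subtract the first term of $Y$. By Lemma \ref{Lmix}, the mixture over $\omega$ is within $1/4$ of the law with $h=0$. This gives an error of order $h^2/g^2\asymp\min(1,\delta_2^2/g^2)$ with probability at least $1/4$.

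\emph{Second term.} Let $d=\lceil(nm_1)^{1/(2\nu+1)}\rceil$ and $h=\min\{g,c\sqrt{d/(nm_1)}\}$, so that $hd^\nu\lesssim c$. Put
\[
X=\xi_1(4gf_1+h_\omega)/\kappa,\qquad Y=\kappa\xi_1f_1 .
\]
The leading singular function of $X$ is
\begin{equation}\label{cube}
\psi_\omega=\cos(\vartheta)\,f_1+\sin(\vartheta)\,h_\omega/h,
\end{equation}
with $\tan\vartheta=h/(4g)$.

\emph{Third term.} Let $d=\lfloor(\kappa^2/g)^{1/(2\nu+1)}\rfloor$ and $h=\min\{g,c\sqrt{d/(nm_2)}\}$. Put
\[
X=\kappa\xi_1f_1+\sqrt g\sum_{j=2}^{d+1}\xi_jf_j,\qquad
Y=\xi_1(4gf_1+h_\omega)/\kappa+\sqrt g\sum_{j=2}^{d+1}\xi_jf_j .
\]
The norm condition holds because $hd^\nu\le gd^{2\nu+1}\le\kappa^2$. On the plane spanned by $f_1$ and $h_\omega/h$, the operator $C$ has matrix
\[
\begin{pmatrix}4g&h\\0&g\end{pmatrix}.
\]
On the orthogonal complement its singular values are $g$ and $0$. So \eqref{cube} holds again, now with $\tan2\vartheta=2gh/(15g^2+h^2)$.

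We finish the last two families together. In both, $\vartheta\asymp h/g$, $\vartheta<\pi/8$, and $\vartheta$ does not depend on $\omega$. With the scores revealed, changing one sign in $\omega$ gives a Kullback--Leibler divergence of order at most $nm_ih^2/(d\kappa^2)\le c^2/\kappa^2$. Here $i=1$ for the second term and $i=2$ for the third. Neighbouring laws are therefore within $1/4$ in total variation.

Given an estimator $\widetilde\psi$, let $\psi_{\widehat\omega}$ be a member of the family closest to it. Let $\varrho$ be the Hamming distance between $\widehat\omega$ and $\omega$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $E\varrho\ge3d/8$ for some $\omega$. As $\varrho\le d$, it follows that $\varrho\ge d/8$ with probability at least $1/4$. The functions \eqref{cube} have positive inner products, so on this event
\[
4\sin^2\angle(\widetilde\psi,\psi_\omega)\ge\sin^2\angle(\psi_{\widehat\omega},\psi_\omega)\ge1-\langle\psi_{\widehat\omega},\psi_\omega\rangle=\frac{2\varrho}d\sin^2\vartheta\gtrsim\frac{h^2}{g^2}.
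\]
The largest of the four lower bounds is of order $r(g)$. $\blacksquare$

\subsection{Proof of Corollary \ref{C1}}
Under independence, exchanging $\widehat y_{2i-1}$ and $\widehat y_{2i}$ shows that $Z_i$ and $-Z_i$ have the same law. The $q+1$ statistics are then exchangeable, so the level is at most $1/(q+1)$.

Under a law in $\mathcal F$, the arrays with random signs are independent and identically distributed, and satisfy \eqref{two} with $C=0$. Section \ref{Sup1} used nothing else. Hence, with probability at least $1-\alpha$, all recomputed statistics are $O(\delta)$, while the original one is at least $\sigma_1-O(\delta)$. The converse follows from the total variation bound for singular values in Section \ref{Slow}. $\blacksquare$

\subsection{Proof of Theorem \ref{T3} and Corollary \ref{C2}}
Divide the measurements of each curve into two nearly equal sets. This gives two versions, $\widehat w_i$ and $\widetilde w_i$, of the stacked vector $(\widehat x_i,\widehat y_i)$. They are independent given the curves, so the arrays $\widehat w_{2i-1}(\widetilde w_{2i-1}-\widetilde w_{2i})'$ have mean $\Sigma$. Let $\Lambda$ and the projections act on both components. Under $\mathcal F_4$, the proof of Lemma \ref{Lbasic} gives \eqref{two} for these arrays, with $m$ in place of $m_1$ and $m_2$.

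Apply steps 2 and 3 of Section \ref{Sval} to the columns belonging to $X$, keeping the rows of both curves. Then do the same for the columns belonging to $Y$. Row blocks now have dimension $2^{a+1}$, which changes only constants. By \eqref{arm} we obtain a matrix $F$ and an orthogonal operator $O=O_X\oplus O_Y$, equal to the identity on the range of $P_{<J}$, with
\[
\|F-P_{<J}\Sigma P_{\ge J}O\|\lesssim\delta .
\]
Lemma \ref{Lrect}, applied to the four component blocks, gives a symmetric estimate $\widehat\Sigma_0$ of $P_{<J}\Sigma P_{<J}$ with error $O(\delta)$. Also $\|P_{\ge J}\Sigma P_{\ge J}\|\lesssim\delta$. After adjusting the error probabilities, $\widehat\Sigma_0+F+F'$ is within $O(\delta)$ of $O'\Sigma O$ with probability at least $1-\alpha$. Let $\widehat\Sigma$ be its positive part. Since $O'\Sigma O\ge0$, this at most doubles the error, and Theorem \ref{T3} follows.

The maps $G\mapsto(G+\lambda I)^{-1}$ and $G\mapsto(G+\lambda I)^{-1/2}$ are Lipschitz in operator norm on nonnegative operators. The singular values in Corollary \ref{C2} are unchanged by $O_X\oplus O_Y$. This gives the upper bounds. Both operators have norm of order $\sigma_1$, so the families for singular values in Section \ref{Slow} give the lower bounds. $\blacksquare$

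\subsection{Proof of Proposition \ref{P1}}
We may assume that $n$ is large. All matrices in Section 3 have dimensions $O(n)$. In the setting of Lemma \ref{Lmat}, put $\eta=(v/N)^{1/2}(d_1d_2)^{1/4}$, and let $\bar B$ be the sample mean of $Z\,\mathbf 1\{\|Z\|_F\le N\eta\}$. Since $E\|Z\|_F^2\le vd_1d_2$, its bias has norm at most $\{v\,\PP(\|Z\|_F>N\eta)\}^{1/2}\le\eta$.

Let $\Pi$ be a fixed projection of rank $k$. Then $\|EZ\Pi Z'\|\le vk$ and $\|E\,\Pi Z'Z\Pi\|\le vd_1$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) gives, with probability at least $1-1/n$,
\begin{equation}\label{bern}
\|(\bar B-B)\Pi\|\lesssim\log(n)\big\{\eta+\sqrt{v(d_1+k)/N}\big\}.
\end{equation}
With $\Pi=I$, this replaces Lemma \ref{Lmat}(a) at the cost of a factor $\log n$.

To replace part (b), let $d_1\le d_2$ and let $\Pi$ project on the row space of $\bar B$. On fresh data, estimate $B\Pi$ by the truncated mean $\widetilde B$ of $Z\Pi$, regarded as a matrix with at most $d_1$ columns. Its error is $O(\log(n)\sqrt{vd_1/N})$. We have
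\[
\widetilde B\bar B'-BB'=(\widetilde B-B\Pi)\bar B'+B(\bar B-B)' .
\]
Use \eqref{bern} with the identity for the first term, and with the projection on the row space of $B$ for the second. The symmetric part $G$ of $\widetilde B\bar B'$ then satisfies
\[
|x'(G-BB')x|\le\bar\eta\,\|B'x\|+\bar\eta^2\quad\text{for all unit }x,\qquad\bar\eta\asymp\eta\log n .
\]
So $G+2\bar\eta^2I\ge0$. By \eqref{root}, its square root, padded with zero columns, is within $O(\bar\eta)$ of $B$ in $\dist$.

Now omit step 2 of Section \ref{Sval}, and use this estimator in step 3 with $\Pi_b=P_{<u}$. Then $d_1d_2\lesssim2^{2J}$, so \eqref{vN} gives $\eta\lesssim\delta$ in each of the $J=O(\log n)$ strips. Lemma \ref{Lrot} yields \eqref{arm} with $\delta\log^3n$ in place of $\delta$. For Theorem \ref{T3}, first enlarge the square by one dyadic block in each direction, so that $d_1\le d_2$ still holds in every strip. The remaining arguments change only by powers of $\log n$. $\blacksquare$

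\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Berrett, T. B., Kontoyiannis, I. and Samworth, R. J. (2021). Optimal rates for independence testing via $U$-statistic permutation tests. {\it Ann. Statist.} {\bf 49}.

Cai, T. T. and Yuan, M. (2010). Nonparametric covariance function estimation for functional and longitudinal data. Technical report.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. {\it Ann. Statist.} {\bf 39}.

Cai, T. T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. {\it Ann. Statist.} {\bf 46}.

Chang, X. and Hu, Q. (2026). Manifold-valued functional data analysis: estimation and minimax rates. arXiv:2612.00697.

Gupta, N. and Sriperumbudur, B. K. (2026). Minimax optimal estimation of mean and covariance functions with spectral regularization. arXiv:2603.18311.

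Hall, P., M\"uller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. {\it Ann. Statist.} {\bf 34}.

Ingster, Yu. I. and Suslina, I. A. (2003). {\it Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Joly, E. and Lugosi, G. (2016). Robust estimation of $U$-statistics. {\it Stochastic Process. Appl.} {\bf 126}.

Kato, T. (1973). Continuity of the map $S\to|S|$ for linear operators. {\it Proc. Japan Acad.} {\bf 49}.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\it Probab. Theory Related Fields} {\bf 113}.

Lugosi, G. and Mendelson, S. (2019). Sub-Gaussian estimators of the mean of a random vector. {\it Ann. Statist.} {\bf 47}.

Mostafaiy, B., FaridRohani, M. and Chenouri, S. (2017). Optimal estimation in functional linear regression for sparse noise-contaminated data. arXiv:1711.04854.

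Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. {\it Publ. Math. IH\'ES} {\bf 81}.

Th\'epaut, S. and Verzelen, N. (2021). Optimal estimation of Schatten norms of a rectangular matrix. arXiv:2111.13551.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. {\it Found. Comput. Math.} {\bf 12}.

Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.

Wang, J.-L., Chiou, J.-M. and M\"uller, H.-G. (2016). Functional data analysis. {\it Annu. Rev. Stat. Appl.} {\bf 3}. arXiv:1507.05135.

Yan, S. and Yao, F. (2026a). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.

Yan, S. and Yao, F. (2026b). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yang, W., M\"uller, H.-G. and Stadtm\"uller, U. (2011). Functional singular component analysis. {\it J. R. Stat. Soc. B} {\bf 73}.

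Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005). Functional linear regression analysis for longitudinal data. {\it Ann. Statist.} {\bf 33}.

Zhou, H., Wei, D. and Yao, F. (2025). Theory of functional principal component analysis for discretely observed data. {\it Ann. Statist.} {\bf 53}. arXiv:2209.08768.

\endgroup
\end{document}
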